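# Gradient Pursuits in the Worst Case: Forced Selection and Repeated Gradient Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gradient Pursuit imitates Orthogonal Matching Pursuit by replacing the orthogonal projection with a gradient step. Blumensath and Davies considered two ways to make the imitation closer: forcing the selection of a new atom in every iteration, and taking several gradient steps per iteration. This paper studies the worst case of both, over all finite dictionaries of unit norm atoms and all signals that have a coefficient vector of $\ell_1$ norm at most one. On this class, Orthogonal Matching Pursuit has error at most $n^{-1/2}$ after $n$ iterations.**

**With forced selection and one gradient step, the worst case error is shown to be $(1+o(1))\sqrt{\ln\ln n/(8\mathrm e\ln n)}$, where the constant is exact. The upper bound also holds if atoms may be reselected. With any fixed number $q\ge2$ of gradient steps, the worst case error does not tend to zero, under either selection rule. The examples use highly coherent dictionaries that depend on $n$.**

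***Index Terms*— Sparse Approximation, Gradient Pursuit, Orthogonal Matching Pursuit, Steepest Descent, Lower Bounds.**

## I. Introduction

Greedy algorithms approximate a signal $\mathbf x\in\mathbb R^M$ by choosing columns, or atoms, from a dictionary $\mathbf\Phi\in\mathbb R^{M\times N}$. A standard way to compare them is to assume only that

$$\|\phi_i\|_2=1\ \text{ for all } i,\qquad \mathbf x=\mathbf\Phi\mathbf y\ \text{ for some }\mathbf y\text{ with }\|\mathbf y\|_1\le1,\tag{1}$$

and to ask how large the error can be after $n$ iterations.

For Matching Pursuit (MP) [2] and Orthogonal Matching Pursuit (OMP) [3], this question is well understood. DeVore and Temlyakov [4] proved the bound $n^{-1/2}$ for OMP and $n^{-1/6}$ for MP. Sil'nichenko [5] improved the MP exponent to $0.182\ldots$, and Klusowski and Siegel [7], building on [6], showed that this exponent is optimal.

Gradient Pursuit (GP) was introduced by Blumensath and Davies [1] as a cheap approximation to OMP. It updates all selected coefficients by one step of steepest descent. Its convergence theorem [1, Theorem 3] gives a linear rate that depends on the dictionary, as do the later results for stagewise selection [8] and for restricted isometries [9]. We know of no published lower bound for GP under (1).

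Two variations in [1] make GP look more like OMP. The first never reselects an atom, so that $n$ iterations use $n$ atoms. It was observed to recover supports less often [1, Section VI-B]. The second takes several gradient steps after each selection. It was observed to come closer to OMP on random problems [1, Section VI-A].

We show how far a guarantee for either variation can go. The results are summarised in Table I. To guarantee an error $\epsilon$, OMP needs at most $\lceil\epsilon^{-2}\rceil$ atoms, whereas GP with forced selection needs

$$\exp\Big((1+o(1))\frac{\ln(1/\epsilon)}{4\mathrm e\,\epsilon^2}\Big)\tag{2}$$

atoms. With a second gradient step, no number of iterations is enough once $\epsilon$ is small. The worst case is therefore not monotone in the effort spent on approximating the projection.

**TABLE I.** Worst case error after $n$ iterations under (1).

| Algorithm | Error | Source |
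|---|---|---|
| MP | $O(n^{-0.182\ldots})$ | [5], [7] |
| One gradient step, forced selection | $\sim\sqrt{\ln\ln n/(8\mathrm e\ln n)}$ | Theorems 1 and 2 |
| $q\ge2$ gradient steps, either selection rule | $\ge c_q>0$ | Theorem 3 |
| OMP | $\le n^{-1/2}$ | [4] |

Several ideas are borrowed. Following a norm of the coefficients along with the error goes back to [4], where the $\ell_1$ norm is used. We use the $\ell_2$ norm. Placing the signal in the span of two atoms that are never selected is a device from [6], [7]. The zigzag of steepest descent and Lemma 4 are classical [11]. Theorem 3 rests on very large intermediate coefficients, which Siegel and Xu [12] showed can occur for OMP.

### A. Paper Overview

Section II defines the algorithms. Section III proves the upper bound for one gradient step, and Section IV constructs the matching example. Section V treats several gradient steps.

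### B. Notation

Norms without a subscript are Euclidean. The set $\Gamma^k$ holds the indices selected up to iteration $k$, and $\mathbf\Phi_{\Gamma}$ consists of the columns indexed by $\Gamma$. Superscripts on vectors count iterations. The *correlation* of an atom is the modulus of its inner product with the residual. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants.

## II. Gradient Pursuit and Its Variations

For an integer $q\ge1$, the algorithm is as follows.

1) Set $\mathbf r=\mathbf x$, $\mathbf y=\mathbf 0$ and $\Gamma=\emptyset$.
2) For $k=1,2,\ldots$
   - a) Select an index and add it to $\Gamma$.
   - b) Repeat $q$ times: let $\mathbf g$ equal $\mathbf\Phi^T\mathbf r$ on $\Gamma$ and zero elsewhere. If $\mathbf g\ne\mathbf 0$, put $a=\|\mathbf g\|^2/\|\mathbf\Phi\mathbf g\|^2$, add $a\mathbf g$ to $\mathbf y$ and subtract $a\mathbf\Phi\mathbf g$ from $\mathbf r$.
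   - c) Call the results $\mathbf r^k$, $\mathbf y^k$ and $\Gamma^k$.

*Free selection* takes an atom of largest correlation. With $q=1$, this is the standard GP of [1]. *Forced selection* takes an atom of largest correlation among those outside $\Gamma$, and leaves $\Gamma$ unchanged if there are none. Ties may be broken in any way.

With $\mathbf A=\mathbf\Phi_\Gamma\mathbf\Phi_\Gamma^T$, a gradient step maps $\mathbf r$ to

$$\mathbf r'=\mathbf r-a\mathbf A\mathbf r,\qquad a=\frac{\langle\mathbf A\mathbf r,\mathbf r\rangle}{\|\mathbf A\mathbf r\|^2},\qquad\text{so that}\quad\langle\mathbf A\mathbf r,\mathbf r'\rangle=0.\tag{3}$$

## III. Convergence with One Gradient Step

*Theorem 1:* Let $q=1$ and assume (1). Under either selection rule,

$$\|\mathbf r^n\|^2\le(1+o(1))\frac{\ln\ln n}{8\mathrm e\ln n},$$

where the $o(1)$ term depends only on $n$.

We may assume that $\mathbf r^n\neq\mathbf 0$. Let $\mathbf g^k$ and $a_k$ be the gradient and step size in iteration $k\le n$, and put

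$$E_k=\|\mathbf r^k\|^2\le1,\qquad Z_k=\|\mathbf y^k\|^2,\qquad\gamma_k=\|\mathbf g^k\|.$$

Under both rules, $\Gamma^k$ contains an atom whose correlation with $\mathbf r^{k-1}$ is the largest in the whole dictionary. The residual lies in the range of $\mathbf\Phi$, so $\gamma_k>0$, and (1) gives

$$|\langle\mathbf x,\mathbf r^{k-1}\rangle|\le\gamma_k.\tag{4}$$

The exact line search gives

$$E_{k-1}-E_k=a_k\gamma_k^2,\qquad\langle\mathbf r^{k-1},\mathbf r^k\rangle=E_k,\qquad\langle\mathbf g^k,\mathbf g^{k+1}\rangle=0.\tag{5}$$

Both $\mathbf y^{k-1}$ and $\mathbf y^k$ are supported on $\Gamma^k$. Hence

$$\langle\mathbf g^k,\mathbf y^{k-1}\rangle=\langle\mathbf x,\mathbf r^{k-1}\rangle-E_{k-1},\qquad\langle\mathbf g^k,\mathbf y^{k}\rangle=\langle\mathbf x,\mathbf r^{k-1}\rangle-E_{k}.\tag{6}$$

### A. Growth of the Coefficients

*Lemma 1:* For $0<\theta\le1$,

$$Z_k-Z_{k-1}\le\frac1{2\theta}\ln\frac{E_{k-1}}{E_k}-2(1-\theta)a_kE_k.$$

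In particular, $Z_k\le\frac12\ln(1/E_k)$.

*Proof:* Put $S=E_{k-1}+E_k$. By (4) and (6),

$$Z_k-Z_{k-1}=a_k\langle\mathbf g^k,\mathbf y^{k-1}+\mathbf y^k\rangle\le a_k(2\gamma_k-S).$$

Now use $2\gamma_k\le\theta S+\gamma_k^2/(\theta S)$, $S\ge2E_k$ and

$$\frac{a_k\gamma_k^2}S=\frac{E_{k-1}-E_k}{E_{k-1}+E_k}\le\frac12\ln\frac{E_{k-1}}{E_k}.$$

Summing with $\theta=1$ gives the last claim. ■

### B. Progress in Two Iterations

*Lemma 2:* For $1\le k<n$,

$$a_k+a_{k+1}\ge\frac4{k+1},\qquad E_{k-1}-E_{k+1}\ge\frac{8E_k^2}{(k+1)(\sqrt{Z_k}+\sqrt2)^2}.$$

*Proof:* The numbers $1/a_k$ and $1/a_{k+1}$ are Rayleigh quotients of the Gram matrix of $\mathbf\Phi_{\Gamma^{k+1}}$ at two orthogonal vectors. Their sum is at most the trace, which is at most $k+1$. So $\sqrt{a_ka_{k+1}}\ge2/(k+1)$, which implies the first claim.

Apply Bessel's inequality to $\mathbf y^k$ and the orthonormal vectors $\mathbf g^k/\gamma_k$ and $\mathbf g^{k+1}/\gamma_{k+1}$. Together with (4) and (6), it gives

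$$E_k\big(\gamma_k^{-2}+\gamma_{k+1}^{-2}\big)^{1/2}\le\sqrt{Z_k}+\sqrt2.$$

Therefore $\gamma_k\gamma_{k+1}\ge2E_k^2/(\sqrt{Z_k}+\sqrt2)^2$. By (5), $E_{k-1}-E_{k+1}\ge2\sqrt{a_ka_{k+1}}\,\gamma_k\gamma_{k+1}$, and the second claim follows. ■

### C. Proof of Theorem 1

Put $T=\ln n$, $m=\lfloor n/2\rfloor$ and $F_j=E_{2j}$. We may assume that $E_n\ge1/T$, since the bound is otherwise immediate. Lemma 1 then gives $Z_k\le\frac12\ln T$ for all $k\le n$.

Fix $0<\theta<1/2$, let $j_0=\lceil n^\theta\rceil$, and take $n$ large in terms of $\theta$. Sum Lemma 1 with parameter $1/2$ over $k\le2j_0$, and use the first part of Lemma 2. This gives $2F_{j_0}\ln j_0\le\ln T$, so that

$$\ln\frac{F_{j_0}}{E_n}\le\ln\frac{\ln T}{2\theta}=o(\ln T).\tag{7}$$

For $j_0\le j\le m$, define

$$W_j=\Big(\frac12+\theta\Big)\ln T-4(1-\theta)\sum_{j_0<i\le j}\frac{F_i}i.$$

Now sum Lemma 1 with parameter $\theta$, starting from iteration $2j_0+1$. Using (7), Lemma 2 and $(\sqrt{Z_k}+\sqrt2)^2=Z_k+O(\sqrt{\ln T})$, we obtain

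$$(\sqrt{Z_k}+\sqrt2)^2\le W_j\qquad\text{for }2j\le k\le n.\tag{8}$$

In particular, $W_j\ge2$.

For $j_0<j\le m$, let $u_j=4(1-\theta)F_j/(jW_{j-1})$, so that $u_j\le2/j$. The definition of $W_j$, and Lemma 2 with $k=2j-1$ together with (8), give

$$W_j=(1-u_j)W_{j-1},\qquad F_{j-1}\ge(1+u_j)F_j.$$

Thus $F_{j-1}/W_{j-1}\ge(1-u_j^2)F_j/W_j$. Put $\Lambda=F_m/W_m$. Since $\sum_{j>j_0}u_j^2\to0$, we have $F_j/W_j\ge(1-\theta)\Lambda$ throughout. It follows that

$$u_j=4(1-\theta)(1-u_j)\frac{F_j}{jW_j}\ge\frac{4(1-\theta)^3\Lambda}j.$$

Also $\sum_{j_0<j\le m}1/j\ge(1-2\theta)T$. With $\kappa=4(1-\theta)^3(1-2\theta)$, we conclude that

$$E_n\le F_m=\Lambda W_m\le W_{j_0}\,\Lambda\,\mathrm e^{-\kappa\Lambda T}\le\frac{(\frac12+\theta)\ln T}{\mathrm e\,\kappa T}.$$

Since $\theta$ can be arbitrarily small, the theorem follows. ■

## IV. A Matching Example for Forced Selection

*Theorem 2:* Fix $0<c<1$. For every sufficiently large $n$, there are a dictionary of unit norm atoms in dimension $M\sim\ln n/\ln\ln n$ and a signal $\mathbf x$, equal to the average of two atoms, for which forced selection with $q=1$ gives

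$$\|\mathbf r^n\|^2\ge(c^2-o(1))\frac{\ln\ln n}{8\mathrm e\ln n}.$$

This holds however ties are broken.

Letting $c\to1$ shows that Theorem 1 is exact for forced selection. Solving for $n$ gives (2).

The run has three stages. The first selects three atoms whose sum is a very short vector. The second builds up a wrong coefficient on that vector, nearly as large as Lemma 1 allows. In the third, the algorithm is made to select copies of one atom. This shrinks the steps to the size allowed by Lemma 2, so the wrong coefficient is removed very slowly.

All asymptotic statements below refer to $n\to\infty$ with $c$ fixed, and are uniform in the iteration index.

### A. The Dictionary and the Signal

Put

$$T=\ln n,\quad J=\lfloor\ln T\rfloor,\quad K=\Big\lfloor\frac T{\ln T}\Big\rfloor,\quad\omega^2=\frac1{4T},\quad s_j=\sqrt{2\ln j},\quad w_j=\frac1{js_j}.$$

We will use the elementary estimates

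$$\omega^2s_K\asymp w_K,\qquad\sum_{j\ge k}\frac1{j^2s_j^{\,i}}\sim\frac1{ks_k^{\,i}}\quad(k\ge J,\ i=0,1,2).\tag{9}$$

The signal space is the orthogonal sum of a plane $P$ and the span of orthonormal vectors $\mathbf b_J,\ldots,\mathbf b_K,\mathbf u,\mathbf f,\mathbf f'$. Let $\mathbf p_1,\mathbf p_2,\mathbf p_3\in P$ be unit vectors with sum zero, and define

$$\bar{\mathbf w}=\sum_{j=J}^Kw_j\mathbf b_j,\qquad\mathbf w=\bar{\mathbf w}+\omega\mathbf u,\qquad\phi_i=\sqrt{1-\tfrac13\|\mathbf w\|^2}\;\mathbf p_i+\frac{\mathbf w}{\sqrt3}\quad(i=1,2,3).$$

Note that $\|\mathbf w\|=o(1/s_J)$. Let $\mathbf I_P$ be the projector onto $P$ and put $\mu=(3-\|\mathbf w\|^2)/2$. Then

$$\mathbf B:=\sum_{i=1}^3\phi_i\phi_i^T+\sum_{j=J}^K\mathbf b_j\mathbf b_j^T=\mu\mathbf I_P+\mathbf w\mathbf w^T+\sum_{j=J}^K\mathbf b_j\mathbf b_j^T.$$

Write $b=\|\bar{\mathbf w}\|$. On the invariant plane with basis $\bar{\mathbf w}/b,\mathbf u$, the matrix of $\mathbf B$ is

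$$\begin{pmatrix}1+b^2&b\omega\\b\omega&\omega^2\end{pmatrix}.$$

So $\mathbf B$ has an eigenvalue $\lambda\sim\omega^2$, with unit eigenvector

$$\mathbf v\propto\mathbf u-\omega'\bar{\mathbf w},\qquad\omega'=\frac\omega{1+b^2-\lambda}\sim\omega.\tag{10}$$

For large $n$, all its other non-zero eigenvalues lie in $[1,3/2]$.

Let $\mathbf p=10\mathbf p_1+4\mathbf p_1^\perp$, where $\mathbf p_1^\perp\in P$ is a unit vector orthogonal to $\mathbf p_1$. The signal is

$$\mathbf x=\frac{\mathbf p}J+\sum_{j=J}^K\frac cj\mathbf b_j+\sigma\mathbf u+\xi\mathbf f,\qquad\sigma=\omega'\sum_{j=J}^K\frac{cw_j}j,\qquad\xi=\frac c2\sqrt{\pi\ln T}\;\omega^2.$$

The choice of $\sigma$ makes $\mathbf x$ orthogonal to $\mathbf v$. We have $\sigma=o(\omega)$, $\xi\asymp w_K$ and $\|\mathbf x\|^2\sim c^2/J$.

The dictionary consists of:

- the atoms $\phi_1,\phi_2,\phi_3$;
- the atoms $\mathbf b_J,\ldots,\mathbf b_K$;
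- $n$ copies of $\mathbf f$;
- the atoms $\phi_\pm=\mathbf x\pm\sqrt{1-\|\mathbf x\|^2}\,\mathbf f'$.

All have unit norm and $\mathbf x=(\phi_++\phi_-)/2$, so (1) holds. As long as neither of $\phi_\pm$ has been selected, both have correlation $|\langle\mathbf x,\mathbf r\rangle|$.

### B. The First Three Iterations

Consider first the algorithm with atoms $\mathbf p_1,\mathbf p_2,\mathbf p_3$ and signal $\mathbf p$. It selects $\mathbf p_1$, whose correlation $10$ is strictly largest, and leaves the residual $4\mathbf p_1^\perp$. It then selects either remaining atom, with correlation $2\sqrt3$, and then the last one, with correlation $\sqrt3$. Since $\sum_i\mathbf p_i\mathbf p_i^T=\frac32\mathbf I_P$, the third step leaves a zero residual.

In the actual problem, the numbers $J\langle\phi_i,\mathbf x\rangle$ and $\langle\phi_i,\phi_{i'}\rangle$ differ from their planar counterparts by $O(1/s_J)$. The three steps depend smoothly on these data. During these steps every other atom has correlation at most $(c+o(1))/J$. For $\phi_\pm$, this follows from $|\langle\mathbf x,\mathbf r\rangle|\le\|\mathbf x\|^2$.

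The first three iterations therefore select $\phi_1,\phi_2,\phi_3$. Afterwards, the component of the residual in $P$ has norm $O(w_J)$, and the multiple of $\mathbf w$ that has been subtracted is $O(1/J)$.

### C. Building a Large Coefficient

*Lemma 3:* The next iterations select $\mathbf b_J,\ldots,\mathbf b_K$ in this order. They leave the residual

$$\boldsymbol\ell+(\sigma-Y\omega)\mathbf u+\xi\mathbf f,\qquad Y\sim c\sqrt{\tfrac12\ln T},\qquad\|\boldsymbol\ell\|=o(Y\omega^2),$$

where $\boldsymbol\ell$ lies in the span of $P$ and the $\mathbf b_j$.

*Proof:* Suppose that $\mathbf b_J,\ldots,\mathbf b_{k-1}$ have been selected. Let $Y_k$ be the total multiple of $\mathbf w$ subtracted so far. The residual has the form

$$\mathbf r=\boldsymbol\ell_k+\sum_{j=k}^K\frac1j\Big(c-\frac{Y_k}{s_j}\Big)\mathbf b_j+(\sigma-Y_k\omega)\mathbf u+\xi\mathbf f,$$

with $\boldsymbol\ell_k$ in the span of $P$ and $\mathbf b_J,\ldots,\mathbf b_{k-1}$. We show by induction that

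$$|Y_k|\le\tfrac34cs_k,\qquad\|\boldsymbol\ell_k\|\le C_0w_k.\tag{11}$$

By Subsection IV-B, this holds at $k=J$ for some constant $C_0\ge1$. Assume that it holds at some $k\le K$.

*Selection.* By (11), the function $j\mapsto(c-Y_k/s_j)/j$ is positive for $j\ge k$. Its logarithmic derivative is at most $(-1+3s_j^{-2})/j<0$. So $\mathbf b_k$ has the largest correlation among the unselected $\mathbf b_j$, namely

$$t=\frac1k\Big(c-\frac{Y_k}{s_k}\Big)\asymp\frac1k.$$

The copies of $\mathbf f$ have correlation $\xi=o(t)$. By (9) and (11), the atoms $\phi_\pm$ have correlation at most

$$\sum_{j\ge k}\frac c{j^2}\Big(c-\frac{Y_k}{s_j}\Big)+o(t)=(c+o(1))t<t.$$

Hence $\mathbf b_k$ is selected.

*Step size.* Put $h=\langle\mathbf w,\mathbf r\rangle$. By (9) and (11),

$$h=w_k\Big(c-\frac{Y_k}{s_k}+o(1)+O(k/K)\Big)=O(w_k).\tag{12}$$

Here the term $O(k/K)$ accounts for the truncation of the sum at $K$ and for the $\mathbf u$ component.

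The update direction in (3) is $\mathbf D\boldsymbol\ell_k+t\mathbf b_k+h\mathbf w$, where $\mathbf D$ multiplies by $\mu$ on $P$ and is the identity on $P^\perp$. The numerator and denominator of the step size $a$ both equal $t^2+O(w_k^2)$. Therefore $a=1+O(s_k^{-2})$.

*Update.* We have $Y_{k+1}=Y_k+ah$ and

$$\boldsymbol\ell_{k+1}=(\mathbf I-a\mathbf D)\boldsymbol\ell_k+(1-a)t\,\mathbf b_k-ah\sum_{j=J}^kw_j\mathbf b_j.$$

Thus $\|\boldsymbol\ell_{k+1}\|\le\frac23\|\boldsymbol\ell_k\|+o(w_k)$. Since $w_{k+1}\sim w_k$, the second bound in (11) is preserved.

Next, $s_{k+1}-s_k\sim w_k$, so (12) gives

$$s_{k+1}Y_{k+1}-s_kY_k=s_{k+1}ah+(s_{k+1}-s_k)Y_k=\frac{c+o(1)}k+O(1/K).$$

Summing over the steps taken so far yields

$$s_{k+1}Y_{k+1}=(c+o(1))\ln\frac{k+1}J+O(1).\tag{13}$$

So $|Y_{k+1}|/s_{k+1}\le c/2+o(1)$, which completes the induction.

At $k=K$, equation (13) gives the stated value of $Y=Y_{K+1}$, because $\ln J=o(\ln K)$ and $\ln K\sim\ln T$. Since $K-J\to\infty$, the recursion for $\|\boldsymbol\ell_k\|$ gives $\|\boldsymbol\ell_{K+1}\|=o(w_K)$. Finally, $w_K\asymp Y\omega^2$ by (9). ■

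### D. The Slow Stage

Only $\phi_\pm$ and the copies of $\mathbf f$ remain. After $l$ copies have been selected, write the residual as

$$\rho_l\mathbf v+\xi_l\mathbf f+\mathbf z_l,$$

where $\mathbf z_l$ lies in the span of the eigenvectors of $\mathbf B$ with eigenvalues in $[1,3/2]$. Define

$$\tau_l=\frac{|\xi_l|}{\sqrt\lambda\,|\rho_l|},\qquad\zeta_l=\frac{\|\mathbf z_l\|}{\sqrt\lambda\,|\rho_l|}.$$

Lemma 3, equation (10) and $\|\bar{\mathbf w}\|\to0$ give

$$|\rho_0|\sim Y\omega,\qquad\zeta_0\to0,\qquad\tau_0\to\sqrt{\pi/2}.\tag{14}$$

The step taken with $l$ copies uses $\mathbf A=\mathbf B+l\,\mathbf f\mathbf f^T$. Calling its size $\alpha_l$, we have

$$\rho_l=(1-\alpha_l\lambda)\rho_{l-1},\qquad\mathbf z_l=(\mathbf I-\alpha_l\mathbf B)\mathbf z_{l-1}.$$

The step size formula and the orthogonality relation in (3) become

$$l\alpha_l=\frac{1+l\tau_{l-1}^2+O(\zeta_{l-1}^2)}{l\tau_{l-1}^2+O(\lambda+\zeta_{l-1}^2)},\qquad l\,\tau_{l-1}\tau_l=1+O(\zeta_{l-1}\zeta_l).\tag{15}$$

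We compare $\tau_l$ with the sequence defined by $\tau_0^*=\sqrt{\pi/2}$ and $l\tau_{l-1}^*\tau_l^*=1$. Wallis' product shows that $\sqrt l\,\tau_l^*\to1$ along both even and odd $l$. This is the reason for the choice of $\xi$.

Suppose inductively that $l-1$ copies have been selected, where $l\le n$, and that

$$\tfrac12\le\tau_i/\tau_i^*\le2,\qquad\zeta_i\le\sqrt{\zeta_0}/(i+1)\qquad(i<l).\tag{16}$$

For $l=1$ this follows from (14). By (16), $\|\mathbf z_{l-1}\|=o(|\xi_{l-1}|)$. Since $\mathbf x\perp\mathbf v$, the correlation of $\phi_\pm$ is at most

$$\|\mathbf x\|\big(|\xi_{l-1}|+\|\mathbf z_{l-1}\|\big)=o(|\xi_{l-1}|).$$

So another copy of $\mathbf f$ is selected.

By (15) and (16), for $1\le i\le l$,

$$i\alpha_i=(1+o(1))\Big(1+\frac1{i\tau_{i-1}^2}\Big)\in[1,C],\tag{17}$$

with an absolute constant $C$. Hence $\|\mathbf z_i\|\le(1-1/i)\|\mathbf z_{i-1}\|$ once $i\ge3C/2$, and each earlier step changes this norm by at most a bounded factor. Also $|\rho_i|\asymp|\rho_0|$, because $\lambda\to0$ and $\lambda\ln n=O(1)$. It follows that

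$$\zeta_i=O\big(\zeta_0/(i+1)\big)\qquad(i\le l).$$

The errors in the second relation of (15) therefore sum to $O(\zeta_0^2)$. Taking logarithms in that relation gives

$$|\ln(\tau_l/\tau_l^*)|\le|\ln(\tau_0/\tau_0^*)|+O(\zeta_0^2)=o(1).$$

This proves (16) for $i=l$, and shows that $\tau_l\sim\tau_l^*$ uniformly in $l$.

The first two stages take $o(n)$ iterations. By (17), the step sizes in the remaining iterations sum to $(2+o(1))T$. Since $4\lambda T\to1$,

$$\|\mathbf r^n\|^2\ge\rho_0^2\prod_l(1-\alpha_l\lambda)^2\sim\frac{Y^2\omega^2}{\mathrm e}\sim\frac{c^2\ln T}{8\mathrm e\,T}.$$

This proves Theorem 2. ■

### E. Remarks on the Example

Exact repetition of an atom is not needed. For fixed $n$, the steps depend continuously on the atoms, and the proof allows every outcome of every tie. The copies of $\mathbf f$ can thus be replaced by distinct nearby unit vectors.

The slow convergence is caused by the selection rule. Suppose that selection is free and that ties are broken in favour of atoms already selected. Then at most one copy of $\mathbf f$ is used, and the others can be deleted. The remaining dictionary has $N=O(K)$ atoms, and $\lambda\mathbf I\preceq\mathbf\Phi\mathbf\Phi^T\preceq3\mathbf I$. As in the proof of [1, Theorem 3], $a_k\ge1/3$ and $\gamma_k^2\ge\lambda E_{k-1}/N$. By (5), the error on the same signal is then at most $\exp(-c'n/\ln^2n)$ for some $c'>0$.

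## V. Several Gradient Steps

Lemma 1 relies on (4), which is guaranteed only directly after a selection. A second gradient step can therefore create an arbitrarily large coefficient. This rules out any uniform rate.

*Theorem 3:* For every $q\ge2$ there is a constant $c_q>0$ with the following property. For every $n$, there are a basis $\mathbf\Phi$ of $\mathbb R^5$ and a signal satisfying (1) for which $\|\mathbf r^n\|\ge c_q$, under both free and forced selection.

The dictionary can be made overcomplete by appending three atoms in a further orthogonal plane, which does not affect the residuals.

We need one classical fact. For a symmetric matrix $\mathbf H$ and a unit vector $\mathbf g$, let $\nu_{\mathbf H}(\mathbf g)$ be the norm of $\mathbf H\mathbf g-\langle\mathbf H\mathbf g,\mathbf g\rangle\mathbf g$. When this vector is non-zero, let $\mathcal T_{\mathbf H}\mathbf g$ be its normalisation.

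*Lemma 4 (see [11]):* If $\nu_{\mathbf H}(\mathbf g)>0$ and $\mathbf g'=\mathcal T_{\mathbf H}\mathbf g$, then $\nu_{\mathbf H}(\mathbf g')\ge\nu_{\mathbf H}(\mathbf g)$. Equality holds only if $\mathbf H\mathbf g'$ lies in the span of $\mathbf g$ and $\mathbf g'$.

*Proof:* The vectors $\mathbf g$ and $\mathbf g'$ are orthonormal, and $\langle\mathbf H\mathbf g',\mathbf g\rangle=\nu_{\mathbf H}(\mathbf g)$. ■

On a fixed set of atoms with Gram matrix $\mathbf G$, a gradient step maps the normalised gradient $\mathbf g$ to $-\mathcal T_{\mathbf G}\mathbf g$. By Lemma 4, a non-zero gradient that is not an eigenvector of $\mathbf G$ never becomes zero.

*Proof of Theorem 3:* We choose small positive parameters $\delta,\eta,\alpha,\zeta,\omega$ in this order. Only $\omega$ depends on $n$.

*1) Three nearly orthogonal atoms.* Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$, and put

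$$\mathbf H=\begin{pmatrix}0&1&3\\1&0&2\\3&2&0\end{pmatrix},\qquad\mathbf d=\mathcal T_{\mathbf H}^{\,q}\mathbf e_3.$$

The values $\nu_{\mathbf H}(\mathbf e_i)$ are $\sqrt{10}$, $\sqrt5$ and $\sqrt{13}$. Moreover, $\mathcal T_{\mathbf H}\mathbf e_3\propto(3,2,0)^T$ and $\mathbf H(3,2,0)^T=(2,3,13)^T$. Lemma 4 therefore gives $\nu_{\mathbf H}(\mathbf d)>\sqrt{13}$. So $\mathbf d\ne\pm\mathbf e_i$, that is, $\|\mathbf d\|_\infty<1$. Fix $\delta<(1-\|\mathbf d\|_\infty)/2$.

Let $\phi_1,\phi_2,\phi_3$ be the columns of $(\mathbf I+\eta\mathbf H)^{1/2}$, which have unit norm. Run the algorithm with these atoms on $\mathbf p=(1,\delta,\delta^2)^T$. As $\eta\to0$, the residual at the start of iteration $i\le3$ tends to $\mathbf p$ with its first $i-1$ entries set to zero. So iteration $i$ selects $\phi_i$ under both rules.

At the start of iteration 3, the normalised gradient tends to $\mathbf e_3$. Since $\mathcal T_{\mathbf I+\eta\mathbf H}=\mathcal T_{\mathbf H}$, the residual $\mathbf z$ after that iteration is non-zero, and $\hat{\mathbf z}=\mathbf z/\|\mathbf z\|$ tends to $\pm\mathbf d$.

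*2) A fourth atom.* We look for a unit vector $\mathbf f\in\mathbb R^3$ such that $\mathbf z$ is an eigenvector of $\mathbf I+\eta\mathbf H+\mathbf f\mathbf f^T$. This means that

$$\langle\mathbf f,\hat{\mathbf z}\rangle(\mathbf I-\hat{\mathbf z}\hat{\mathbf z}^T)\mathbf f=-\eta(\mathbf I-\hat{\mathbf z}\hat{\mathbf z}^T)\mathbf H\hat{\mathbf z}.\tag{18}$$

As a map from the sphere to $\hat{\mathbf z}^\perp$, the left side vanishes at $\mathbf f=\hat{\mathbf z}$, and its derivative there is the identity. So (18) has a solution $\mathbf f_0=\hat{\mathbf z}+O(\eta)$ at which the derivative is invertible.

In iteration $i\le3$, the correlation of $\mathbf f_0$ is at most $\delta^{i-1}(\|\mathbf d\|_\infty+2\delta+o(1))$, which is less than that of $\phi_i$. In iteration 4 it is $(1-o(1))\|\mathbf z\|$, while the other correlations are at most $(\|\mathbf d\|_\infty+o(1))\|\mathbf z\|$. Fix $\eta$ so small that all four selections are strict.

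*3) The dictionary.* Extend $\mathbb R^3$ by two orthonormal vectors $\mathbf v$ and $\mathbf u$. With $\beta=\sqrt{(1-\alpha^2)/2}$, put

$$\phi_4=\sqrt{1-\omega^2}\,\mathbf f+\omega\mathbf v,\qquad\phi_5=\alpha\phi_1+\beta(\mathbf v+\mathbf u),\qquad\mathbf x=\mathbf p+\zeta(\mathbf v+\mathbf u).$$

Here $\mathbf f\in\mathbb R^3$ is a unit vector near $\mathbf f_0$, chosen below. For $\omega>0$, the five atoms form a basis.

If $\alpha$, $\zeta$ and $\omega$ are small, the first four iterations still select $\phi_1,\ldots,\phi_4$. The residual at the start of iteration 4 is $\mathbf z'+\zeta\mathbf u$, where $\mathbf z'=\mathbf z+\zeta\mathbf v$.

Consider $\mathbf A=\sum_{i\le4}\phi_i\phi_i^T$ on $\mathbf u^\perp$. For $(\mathbf f,\omega)$ near $(\mathbf f_0,0)$, its smallest eigenvalue is simple. The corresponding eigenvector depends smoothly on $(\mathbf f,\omega)$ and equals $\mathbf v$ when $\omega=0$. Let $\mathbf\Pi$ project onto the orthogonal complement of this eigenvector.

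We require $\mathbf\Pi\mathbf z'$ to be an eigenvector of $\mathbf A$. This is a system of two smooth equations in $\mathbf f$, which reduces to (18) at $\omega=0$. The implicit function theorem gives a solution with $\mathbf f\to\mathbf f_0$ as $\omega\to0$. We use this $\mathbf f$.

*4) The fourth iteration.* The vector $\mathbf z'$ now lies in an invariant plane of $\mathbf A$, and this plane tends to the span of $\mathbf z$ and $\mathbf v$. Within it, let $L_0$ be the line through $\mathbf z'$ and let $L_1$ be the line orthogonal to $\mathbf A\mathbf z'$.

By (3) and the symmetry of $\mathbf A$, the gradient steps project the component in this plane orthogonally onto $L_1,L_0,L_1,\ldots$ in turn. As $\omega\to0$, the vector $\mathbf A\mathbf z'$ tends to a positive multiple of $\mathbf z$, so $L_1$ tends to the line through $\mathbf v$.

In the limit, the first step leaves $\zeta\mathbf v$ and the second leaves a vector of norm at most $\zeta^2/\|\mathbf z\|$. Further steps do not increase this norm. Since $q\ge2$,

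$$\mathbf r^4\to\mathbf r_*\quad\text{as }\omega\to0,\qquad\|\mathbf r_*-\zeta\mathbf u\|\le\zeta^2/\|\mathbf z\|.\tag{19}$$

*5) The remaining iterations.* Let $\mathbf\Phi_0$ be the limiting dictionary at $\omega=0$. By (19),

$$\mathbf\Phi_0^T\mathbf r_*=\beta\zeta\,(0,0,0,0,1)^T+O(\zeta^2).$$

The vector $(0,0,0,0,1)^T$ is not an eigenvector of $\mathbf\Phi_0^T\mathbf\Phi_0$, because $\langle\phi_1,\phi_5\rangle=\alpha\ne0$. We can therefore fix $\zeta$ so small that:

- $\phi_5$ has strictly the largest correlation with $\mathbf r_*$;
- $\mathbf\Phi_0^T\mathbf r_*$ is not an eigenvector of $\mathbf\Phi_0^T\mathbf\Phi_0$;
- $|\langle\mathbf r_*,\mathbf u-\mathbf v\rangle|/\sqrt2>\zeta/2$.

For small $\omega$, iteration 5 selects $\phi_5$ under both rules. From then on, the algorithm is steepest descent with all five atoms.

Run this descent with $\mathbf\Phi_0$, starting from $\mathbf r_*$. Every atom of $\mathbf\Phi_0$ is orthogonal to $\mathbf u-\mathbf v$, so the residual norm always exceeds $\zeta/2$. By Lemma 4 the gradient never vanishes, so any finite number of steps depends continuously on the dictionary and on the starting residual. Given $n$, a sufficiently small $\omega>0$ therefore gives $\|\mathbf r^n\|\ge\zeta/2$.

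Finally, $\mathbf x=\mathbf p+(\zeta/\beta)(\phi_5-\alpha\phi_1)$ is a combination of $\phi_1,\phi_2,\phi_3,\phi_5$ whose coefficients do not depend on $\omega$. Dividing $\mathbf x$ by their $\ell_1$ norm gives (1), and divides all residuals by the same constant. ■

## VI. Discussion and Conclusion

Under (1), replacing the projection in OMP by one gradient step, while still taking a new atom in every iteration, changes the guaranteed error from $n^{-1/2}$ to $(1+o(1))\sqrt{\ln\ln n/(8\mathrm e\ln n)}$. The two logarithms have different causes. The factor $\ln n$ arises because the first $n$ step sizes may sum to only about $2\ln n$. The factor $\ln\ln n$ measures how large the squared norm of the coefficients can become before the steps shrink.

A second gradient step removes the limit on the coefficients, and no uniform rate survives, even with free selection. OMP also produces large coefficients [12], but each projection recomputes them exactly. A fixed number of gradient steps can create such a coefficient and then take arbitrarily long to correct it. This supports designs that compare the available progress before choosing a gradient step, such as Blended Matching Pursuit [10].

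These are worst case statements, and they are consistent with the experiments and the dictionary dependent linear rate in [1]. The examples are highly coherent and depend on $n$, and we have not estimated $c_q$. For free selection with $q=1$, Theorem 1 is only an upper bound, and we do not claim that it is sharp.

## References

[1] T. Blumensath and M. E. Davies, "Gradient pursuits," *IEEE Transactions on Signal Processing*, vol. 56, no. 6, pp. 2370–2382, 2008.

[2] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Transactions on Signal Processing*, vol. 41, no. 12, pp. 3397–3415, 1993.

[3] Y. C. Pati, R. Rezaiifar, and P. S. Krishnaprasad, "Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition," in *Proc. 27th Asilomar Conference on Signals, Systems and Computers*, 1993.

[4] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Advances in Computational Mathematics*, vol. 5, pp. 173–187, 1996.

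[5] A. V. Sil'nichenko, "Rate of convergence of greedy algorithms," *Mathematical Notes*, vol. 76, pp. 582–586, 2004.

[6] E. D. Livshitz and V. N. Temlyakov, "Two lower estimates in greedy approximation," *Constructive Approximation*, vol. 19, pp. 509–523, 2003.

[7] J. M. Klusowski and J. W. Siegel, "Sharp convergence rates for matching pursuit," arXiv:2307.07679, 2023.

[8] T. Blumensath and M. E. Davies, "Stagewise weak gradient pursuits," *IEEE Transactions on Signal Processing*, vol. 57, no. 11, pp. 4333–4346, 2009.

[9] E. Hernández and D. Vera, "Greedy type algorithms for RIP matrices. A study of two selection rules," arXiv:1305.6954, 2013.

[10] C. W. Combettes and S. Pokutta, "Blended matching pursuit," in *Advances in Neural Information Processing Systems*, 2019.

[11] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Annals of the Institute of Statistical Mathematics*, vol. 11, pp. 1–16, 1959.

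[12] J. W. Siegel and J. Xu, "Optimal convergence rates for the orthogonal greedy algorithm," arXiv:2106.15000, 2021.
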